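# Tight Travel Time Bounds on a Measured Road Are Equivalent to Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

(Road Network Calculus for Concave Piecewise Linear Diagrams)

**Abstract**

We consider a homogeneous road that follows the Lighthill–Whitham–Richards model. Its initial state and boundary flows are unknown, and finitely many interval measurements of car counts and probe trips are given. We determine the complexity of computing the best travel time bounds that these data imply over a finite horizon.

For a concave fundamental diagram, a min-plus iteration computes the upper bound with a tolerance of order $\varepsilon$ cars. Its cost is polynomial in the number of measurements and in $W/\varepsilon$, where $W$ is the number of cars that the road can store and serve. For every fixed concave piecewise linear diagram with rational vertices, the triangular one included, computing the exact bounds is polynomial-time equivalent to solving simple stochastic games. If the diagram is triangular or trapezoidal, and all observations are made after waves have had time to cross the road, the problem is equivalent to deterministic mean-payoff games.

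For piecewise linear diagrams, even the approximate problem, with $\varepsilon=1$ and polynomial $W$, becomes NP-hard in each of three cases: the diagram is not concave, the network has one merge, or the unknown initial density is required to be constant on cells.

**Keywords:** traffic flow theory, maximum travel time, network calculus, min-plus algebra, stochastic games.

## Notations

| | |
|---|---|
| $\Omega=[0,L]\times[0,H]$ | the road and the time horizon. |
| $\Gamma$ | the three sides $t=0$, $x=0$ and $x=L$ of $\Omega$. |
| $q(\rho)$ | the fundamental diagram. |
| $\rho_J$, $q_{max}$ | the jam density and the maximum flow. |
| $v$, $-w$ | the slopes of $q$ at $0$ and at $\rho_J$. |
| $c$ | the Lipschitz constant of $q$. |
| $\rho_1$ | the first positive breakpoint of a piecewise linear $q$. |
| $N(x,t)$ | the cumulated car count. |
| $K(A,B)$ | the min-plus kernel of the road. |
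| $D(N)$ | the virtual delay of the trip under study. |
| $m$ | the number of measurements. |
| $W$ | $\rho_JL+q_{max}H$. |
| $a^+$ | $\max(a,0)$. |

## 1 Introduction

Detectors and probe vehicles give only partial information on the traffic of a road. Many traffic histories agree with that information, and a trip takes a different time in each. The smallest and the largest of these times are the best guarantees that can be given to a driver. This article is about computing them.

(Farhi, Haj-Salem, & Lebacque, 2013) approached such guarantees through network calculus. For a ring road with a triangular diagram, they used the min-plus linearity of the dynamics to bound the travel time from the number of cars on the road and an arrival curve. Compositions of roads are treated in (Farhi, Haj-Salem, & Lebacque, 2014). Richer data are handled in (Claudel & Bayen, 2011) and (Canepa & Claudel, 2017), which are the closest works to ours. There the unknown conditions are taken to be piecewise affine, and estimation becomes a convex or a mixed integer program. Restricting the unknowns in this way can exclude the worst case (Example 1), and integer programming carries no polynomial guarantee. To our knowledge, the complexity of the unrestricted problem had not been determined.

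We keep all the solutions of the traffic model on a homogeneous road, and prove four results.

- For a concave diagram, the upper bound can be computed with a tolerance of a fraction of a car in pseudo-polynomial time (Theorem 1).
- For each concave piecewise linear diagram with rational vertices, the exact problem is equivalent to the simple stochastic games of (Condon, 1992) (Theorem 2). The traffic model is deterministic. Chance moves come from knowing how many cars a section holds without knowing where they stand.
- For triangular and trapezoidal diagrams observed after one wave crossing time, the chance moves disappear, and the problem is equivalent to mean-payoff games (Theorem 3).
- For piecewise linear diagrams, the approximate problem is NP-hard if the diagram is not concave, if there is a merge, or if the initial density must be constant on cells (Theorem 4). Discretizing the unknown density can therefore make the problem harder.

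The algebraic links between min-plus convexity and games are known. See (Akian, Gaubert, & Guterman, 2012) and (Gaubert, Katz, & Sergeev, 2012) for deterministic games, and (Bodirsky & Mamino, 2018) and (Allamigeon, Gaubert, & Skomra, 2018) for stochastic ones. What is new here is that the infinite-dimensional traffic problem reduces exactly to such games, and that a single road encodes every one of them.

Section 2 recalls the results that we use. Section 3 gives the model and the approximation algorithm. Section 4 proves the equivalences with games, and Section 5 the NP-hardness results.

## 2 Review of kinematic waves and games

The diagram $q$ is Lipschitz on $[0,\rho_J]$, vanishes at both ends, and is positive in between. We call it *polygonal* if it is piecewise linear with rational vertices.

**Traffic state.** A state is a Lipschitz function $N$ on $\Omega$, with $0\le -N_x\le\rho_J$, that is a viscosity solution of
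$$N_t=q(-N_x)$$
in the interior of $\Omega$. This is the Lighthill–Whitham–Richards model, with density $-N_x$ and flow $N_t$. No initial or boundary condition is prescribed. Two values of a state differ by at most $W$.

We use two classical facts (Lions, 1982), (Crandall & Lions, 1983).

- *Existence.* Every initial profile with slopes in $[-\rho_J,0]$ is the initial profile of a state.
- *Comparison.* Two states ordered on $\Gamma$ are ordered on $\Omega$. Two states ordered on $[x-ct,x+ct]\times\{0\}\subset\Omega$ are ordered at $(x,t)$.

For concave $q$ and points $A=(x_A,t_A)$, $B=(x_B,t_B)$, let
$$K(A,B)=\max\{\varphi\,(t_B-t_A)-\rho\,(x_B-x_A):\ 0\le\rho\le\rho_J,\ 0\le\varphi\le q(\rho)\}. \tag{1}$$
This kernel is nonnegative and satisfies the triangle inequality. The function $K(A,\cdot)$ describes a standing queue with its head at $x_A$, released at time $t_A$ onto an empty road.

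The next lemma is the Lax–Hopf formula (Daganzo, 2005), (Claudel & Bayen, 2010). Appendix A checks it in this form.

**Lemma 1.** Let $q$ be concave.

1. Every state satisfies $N(B)-N(A)\le K(A,B)$.
2. If $b$ is a bounded function on a nonempty subset of $\Gamma$, then $\inf_y\,(b(y)+K(y,\cdot))$ is a state.
3. Every state satisfies $N(P)=\min_{y\in\Gamma}(N(y)+K(y,P))$.

**Games.** Inputs are rational numbers written in binary. Two problems are *equivalent* if each can be solved in polynomial time with an oracle for the other.

A *simple stochastic game* is played on a directed graph with two sinks, 0 and 1. Every other vertex $i$ has two successors $j,k$, and the choice between them belongs to Max, to Min, or to a fair coin. The value $\mathrm{val}(i)$ is the probability of reaching sink 1 under optimal play. Solving the game means computing the values.

**(G1)** (Condon, 1992). The values are rationals of polynomial size, and comparing them with a threshold is in NP ∩ coNP. One may restrict attention to *stopping* games, which reach a sink almost surely under all strategies. For these, val is the unique solution with entries in $[0,1]$ of
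$$z_i=\max(z_j,z_k),\qquad z_i=\min(z_j,z_k),\qquad z_i=(z_j+z_k)/2,$$
according to the type of $i$, with $z=0$ and $z=1$ at the sinks. By monotone iteration, val is also the least solution when these equations are replaced by inequalities $z_i\ge\cdots$.

**(G2)** In a *turn-based stochastic mean-payoff game*, moves carry rewards, chance moves have rational probabilities, and the payoff is the long-run average reward. Solving these games is equivalent to solving simple stochastic games (Andersson & Miltersen, 2009). If $F$ is the dynamic programming operator of one round, the vector of values per round is $\chi=\lim_r F^r(0)/r$. There is a vector $u$ with $F(u+s\chi)=u+(s+1)\chi$ for all $s\ge0$ (Kohlberg, 1980). Since $F$ is monotone, it follows that
$$z\ge F(z)\text{ has a real solution}\iff\chi\le0. \tag{2}$$

**(G3)** Without chance moves, these games are the *mean-payoff games*. Solving them is equivalent to deciding whether a system of inequalities $z_i\ge\min(z_j,z_k)$ and $z_i\ge z_j+\gamma$ has a real solution (Möhring, Skutella, & Stork, 2004), (Akian, Gaubert, & Guterman, 2012).

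## 3 Measurements on a single-lane road (the model)

**Measurements.** Points $P_1,\dots,P_n$ of $\Omega$ are given. A measurement $(i,j,\mu)$ is an inequality
$$N(P_j)-N(P_i)\le\mu .$$
Pairs of such inequalities express the usual data together with their error margins:

- a detector count bounds $N(x,t')-N(x,t)$;
- the number of cars in a section bounds $N(x,t)-N(x',t)$;
- a probe vehicle seen at $A$ and at $B$ gives $N(A)=N(B)$.

An arrival curve imposed at finitely many times also has this form. A state is *consistent* if it satisfies all $m\ge 1$ measurements. It is *$\varepsilon$-consistent* if it violates none by more than $\varepsilon$. The data are consistent if some state is.

**Travel time.** A trip starts at $O=(x_O,t_O)$ and ends at a position $x_D>x_O$. Put $Q_T=(x_D,t_O+T)$ and
$$D_\kappa(N)=\min\{T\in[0,H-t_O]:\ N(Q_T)\ge N(O)-\kappa\},$$
with the value $H-t_O$ if there is no such $T$. Then $D=D_0$ is the virtual delay of network calculus, cut off at the horizon. The quantity $D_\kappa$ is the time needed for all but $\kappa$ of the cars ahead to pass $x_D$. The tight bounds are
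$$D_{min}=\inf D(N),\qquad D_{max}=\sup D(N),$$
taken over the consistent states. The *exact bound problem* is to decide whether the data are consistent and, if they are, to compute these two numbers.

The following lemma makes the problem finite-dimensional. It is the residuation test for membership in a min-plus span (Baccelli, Cohen, Olsder, & Quadrat, 1992), applied to the kernel (1).

**Lemma 2.** Let $q$ be concave and $z\in\mathbb R^n$. There is a state with $N(P_i)=z_i$ for all $i$ if and only if there are $y_1,\dots,y_n\in\Gamma$ with
$$z_j-K(y_i,P_j)\le z_i-K(y_i,P_i)\qquad\text{for all }i,j. \tag{3}$$

**Proof.** Given a state, let $y_i$ attain the minimum of Lemma 1(3) at $P_i$. The right side of (3) is then $N(y_i)$, and the left side is at most $N(y_i)$ by Lemma 1(1).

Conversely, $N=\min_i\,(z_i-K(y_i,P_i)+K(y_i,\cdot))$ is a state. At $P_j$, every term is at least $z_j$ by (3), and the $j$-th term equals $z_j$. ∎

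**Theorem 1.** Let $q$ be concave and $0<\varepsilon\le W$. There is an algorithm that uses
$$O\big(m^2(W/\varepsilon)^2\log(2W/\varepsilon)\big)$$
arithmetic operations and evaluations of $K$. It either proves the data inconsistent, or returns a time $\hat T$ and an $\varepsilon$-consistent state $\hat N$ such that
$$D_{3\varepsilon}(N)\le\hat T\le D(\hat N)\qquad\text{for every consistent state }N. \tag{4}$$

**Proof.** We first give a test that either returns an $\varepsilon$-consistent state or proves inconsistency. It is a lifting iteration of the kind used for energy games (Brim, Chaloupka, Doyen, Gentilini, & Raskin, 2011).

The sum $K(y,y')+K(y',y)$ equals $\rho_J|x_y-x_{y'}|$ along $t=0$, and $q_{max}|t_y-t_{y'}|$ along each of the other two sides. Hence there is a set $\Gamma'\subset\Gamma$ of $O(W/\varepsilon)$ points such that every $y\in\Gamma$ has some $y'\in\Gamma'$ for which this sum is at most $\varepsilon/2$.

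We maintain the state $N=\min_{y\in\Gamma'}(b(y)+K(y,\cdot))$, starting from $b=0$. While some measurement $(i,j,\mu)$ is violated by more than $\varepsilon$, we update all the weights at once:
$$b(y)\leftarrow\max\{b(y),\ N(P_j)-\mu-\varepsilon/2-K(y,P_i)\}. \tag{5}$$
We declare inconsistency as soon as some $N(P_i)$ exceeds $W+\varepsilon/2$.

The values $N(P_i)$ are nonnegative and never decrease. Each update raises one of them by more than $\varepsilon/2$. Since we may assume $n=O(m)$, there are $O(mW/\varepsilon)$ updates, each costing $O(mW/\varepsilon)$ operations.

Suppose that a consistent state $N^*$ exists, and shift it so that $0\le N^*\le W$. We claim that $b\le N^*$ on $\Gamma'$ throughout. This is true at the start. While it holds, Lemma 1 and the choice of $\Gamma'$ give $N\le N^*+\varepsilon/2$ on $\Omega$. Therefore
$$N(P_j)-\mu-\varepsilon/2\le N^*(P_j)-\mu\le N^*(P_i)\le N^*(y)+K(y,P_i),$$
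so (5) preserves the claim. Thus $N\le W+\varepsilon/2$, and the test never rejects consistent data.

Run the test on the data, and stop if it fails. Otherwise take a grid on $[0,H-t_O]$ with $O(W/\varepsilon)$ points and step at most $\varepsilon/q_{max}$. For a grid time $T$, run the test with the additional measurement $N(Q_T)-N(O)\le-2\varepsilon$.

- Success gives an $\varepsilon$-consistent state with $N(Q_T)<N(O)$, hence with $D\ge T$.
- Failure shows that every consistent state has $N(Q_T)>N(O)-2\varepsilon$.

If the test fails at $0$, take $\hat T=0$. If it succeeds at $H-t_O$, take $\hat T=H-t_O$. Otherwise bisection finds a success at some $\hat T$ followed by a failure at the next grid time. At most $\varepsilon$ cars pass $x_D$ between these two times, which gives (4). ∎

We next describe the worst case when only the numbers of cars in sections are known. Let $p_0<\dots<p_r$ be positions, which we call *posts*. A state is *packed* if, at time zero, the cars of each section $[p_{s-1},p_s]$ stand at jam density at its upstream end. The head of that queue is at
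$$\xi_s=p_{s-1}+\big(N(p_{s-1},0)-N(p_s,0)\big)/\rho_J .$$
We define $\xi_s$ by this formula for every state.

**Lemma 3.** Let $q$ be concave and $[x-ct,x+ct]\subset[p_0,p_r]$. Every state satisfies
$$N(x,t)\ge\min_{1\le s\le r}\big(N(p_s,0)+K((\xi_s,0),(x,t))\big), \tag{6}$$
with equality if it is packed.

**Proof.** The right side is a state by Lemma 1(2). At time zero its $s$-th term is $N(p_s,0)+\rho_J(\xi_s-x)^+$. This term equals the packed profile on section $s$ and lies above it on the other sections. The packed profile is the lowest profile with slopes in $[-\rho_J,0]$ and with the given values at the posts. Both assertions follow by comparison. ∎

**Example 1.** Take the triangular diagram with $v=1$, $w=1/2$ and $\rho_J=1$, as in (Farhi, Haj-Salem, & Lebacque, 2013). On a long and otherwise empty road, a section holds some cars. Use coordinates in which this section is $[0,6]$. For $t\ge6$, Lemma 3 gives
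$$N(6,t)\ge\min\Big\{N(0,0),\ \tfrac13N(0,0)+\tfrac23N(6,0)+\tfrac{t-6}{3}\Big\}.$$
With two cars in the section, the trip from $(0,0)$ to $x=6$ has $D_{max}=10$. Assuming a constant density in the section would give 6. The weighted average in this formula is what will act as a coin toss.

## 4 Exact bounds and games

**Theorem 2.** Fix a concave polygonal diagram. The exact bound problem is equivalent to solving simple stochastic games.

These games already reduce to deciding whether $D_{max}>1$ for data that are known to be consistent, and that consist only of section counts at time zero and upper bounds on detector counts over $[0,1]$.

**Proof.**

*1. Consistency reduces to a game.* By Lemma 2, the data are consistent if and only if $z\ge F(z)$ has a solution, where
$$F_i(z)=\max\Big\{\max_{(i,j,\mu)}(z_j-\mu),\ \ \min_{y\in\Gamma}\max_j\big(z_j+K(y,P_i)-K(y,P_j)\big)\Big\}.$$
By (1), each $K(\cdot,P_j)$ is a maximum of affine functions, one for each vertex of the diagram. So $\Gamma$ can be cut into $O(n)$ segments, with rational ends of polynomial size, on each of which all $n$ functions are affine.

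Parametrize one segment by $s\in[0,1]$, and write $K(y,P_j)=\alpha_j+\beta_js$ on it. For fixed $i$, put $\zeta_j=z_j+\alpha_i-\alpha_j$ and $\sigma_j=\beta_j-\beta_i$. Then
$$\min_{0\le s\le1}\max_j(\zeta_j-\sigma_js)=\max\Big\{\max_j(\zeta_j-\sigma_j^+),\ \max_{\sigma_j>0>\sigma_k}\frac{|\sigma_k|\zeta_j+\sigma_j\zeta_k}{|\sigma_k|+\sigma_j}\Big\}. \tag{7}$$
Indeed, the left side is at most $r$ exactly when $[0,1]$ and the intervals $\{s\in\mathbb R:\zeta_j-\sigma_js\le r\}$ have a common point. Finitely many intervals have a common point exactly when they meet pairwise. The pairwise conditions say that the right side is at most $r$.

Each term on the right of (7) has the form $\gamma+\lambda z_j+(1-\lambda)z_k$ with $0\le\lambda\le1$. Hence $F$ is the operator of one round of the following game.

- At position $i$, Max may choose a measurement $(i,j,\mu)$, receive $-\mu$, and move to $j$.
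- If Max does not, Min chooses a segment of $\Gamma$. Max then chooses a term of (7) and receives $\gamma$. The next position is $j$ with probability $\lambda$, and $k$ otherwise.

Dummy moves give all rounds the same length. The game has polynomial size, and its values decide consistency by (2).

*2. The bounds reduce to consistency.* For $T<H-t_O$, we have $D_{min}\le T$ exactly when some consistent state has $N(Q_T)\ge N(O)$. We have $D_{max}>T$ exactly when some consistent state has $N(Q_T)<N(O)$.

Include $O$ and $Q_T$ among the points $P_i$. Consider the set of tuples $(T,z,y_1,\dots,y_n)$ that satisfy (3) and the measurements. Choose a side of $\Gamma$ for each $y_i$ and a maximizing vertex in each $K(y_i,P_j)$. These choices write the set as a finite union of polyhedra, each with a description of polynomial size.

If a polyhedron meets an open half-space, the supremum of $T$ over the intersection is unchanged when the half-space is closed. So each of $D_{min}$ and $D_{max}$ is $0$, or $H-t_O$, or the value of a linear program of polynomial size. Both are therefore rationals of polynomial size.

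For the same reason, when $T$ is a fixed rational, the maximum of $N(O)-N(Q_T)$ is either nonpositive or at least $2^{-e}$, for a known $e$ polynomial in the size of the input and of $T$. The strict inequality can thus be replaced by the measurement $N(Q_T)-N(O)\le-2^{-e}$. Bisection followed by continued fraction rounding finds both bounds with polynomially many consistency tests.

*3. A game as a system of inequalities.* Take a stopping game, a vertex $i_0$ and a rational $r\in[0,1]$. By (G1) and bisection, it suffices to decide whether $\mathrm{val}(i_0)<r$.

Let $\delta>0$ be a small rational constant, fixed below. Write the inequalities of (G1) with sink values $0$ and $\delta$, and with all variables in $[0,\delta]$. Their least solution is $\delta\cdot\mathrm{val}$. Add a variable $z_*=\delta r$. The system is solvable, and it has a solution with $z_{i_0}<z_*$ if and only if $\mathrm{val}(i_0)<r$.

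Put $\theta=\rho_1/\rho_J\in(0,1)$. Following von Neumann's method for a biased coin, replace each inequality $z_i\ge(z_j+z_k)/2$ by
$$z'\ge\theta z_i+(1-\theta)z_j,\qquad z''\ge\theta z_k+(1-\theta)z_i,\qquad z_i\ge\theta z'+(1-\theta)z'',$$
with new variables $z',z''\in[0,\delta]$. Eliminating them gives back the original inequality. The system now consists of bounds on differences of variables, and of inequalities of the two types
$$z_i\ge\min(z_j,z_k),\qquad z_i\ge\theta z_j+(1-\theta)z_k. \tag{8}$$

*4. The system as a road.* We place posts along a road, take $H=2$, and give each section a *nominal* number of cars. This determines a nominal value $\nu(p)$ of $N(p,0)$ at each post. Each post carries a variable, whose value is $N(p,0)-\nu(p)$. We normalize $N$ so that the variable of sink 0 vanishes. A section then holds its nominal number of cars, plus its upstream variable, minus its downstream variable.

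A bound on a difference of variables is a bound on the number of cars between two posts. So is the requirement that two posts carrying the same variable agree. It remains to realize (8) and the query.

For each of these we use a separate group of posts, running from $-R$ to $R$ in local coordinates, where $R=c+1$. Every variable also gets one post of its own. Consecutive groups and single posts are separated by sections of length 1 that are nominally half full.

Let
$$G(\xi)=K((\xi,0),(0,1))=\max_\rho\,(q(\rho)+\rho\xi).$$
The function $G$ vanishes up to $-v$ and increases strictly afterwards. The function $G(\xi)-\rho_J\xi$ decreases strictly up to $w$ and vanishes afterwards. Both equal $q_{max}$ at $0$. Fix a rational $a\in(0,v/4)$ such that $G(\xi)=\rho_1(\xi+v)$ on $[-v,-v+3a]$. Within a group, (6) reads
$$N(0,1)\ge\min_s\,(N(p_s,0)+G(\xi_s)).$$

*Minimum.* The posts $-R,0,R$ carry $z_j,z_i,z_k$. The nominal heads $\bar\xi_1\in(-v,0)$ and $\bar\xi_2\in(0,w)$ are chosen so that
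$$G(\bar\xi_1)=G(\bar\xi_2)-\rho_J\bar\xi_2=q_{max}/2.$$
The actual heads are $\xi_1=\bar\xi_1+(z_j-z_i)/\rho_J$ and $\xi_2=\bar\xi_2+(z_i-z_k)/\rho_J$. The least possible count $N(0,1)-N(0,0)$ is
$$\min\{G(\xi_1),\ G(\xi_2)-\rho_J\xi_2\}.$$
This is at most $q_{max}/2$ exactly when $z_i\ge\min(z_j,z_k)$. We impose the detector bound $q_{max}/2$.

*Average.* The posts $-R,\,-v+3a,\,0,\,R$ carry $z_j,z_k,z_i,z_i$. The first section has nominal head $-v+a$. The second nominally holds $\rho_1a$ cars, and the third is empty. For $\delta\le\rho_Ja$, the term of the first section in the least count $N(0,1)-N(0,0)$ is
$$(\rho_1a+z_k-z_i)+\rho_1\Big(a+\frac{z_j-z_k}{\rho_J}\Big)=2\rho_1a+\theta z_j+(1-\theta)z_k-z_i .$$
The other two terms are at least $G(-v+3a)=3\rho_1a$. So the least count is at most $2\rho_1a$ exactly when $z_i\ge\theta z_j+(1-\theta)z_k$. We impose the detector bound $2\rho_1a$.

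*Query.* The posts $-R,\,-v/2,\,R$ carry $z_*,z_*,z_{i_0}$, and the first section is full. The trip goes from $O=(-v/2,0)$ to $x_D=0$. The least value of $N(Q_1)-N(O)$ is
$$\min\{G(-v/2),\ G(\xi_2)-\rho_J(\xi_2+v/2)\}.$$
The first term is positive. The second decreases strictly, from a positive value at $\xi_2=-v/2$ to a negative value at $\xi_2=w$. We take its zero as the nominal head. The least value is then negative exactly when $z_{i_0}<z_*$.

Every section whose ends carry different variables is nominally neither empty nor full. Hence we can fix $\delta\le\rho_Ja$, depending only on $q$, so that all values of the variables in $[0,\delta]$ give admissible section contents.

By Lemma 3, every consistent state gives a solution of the system. If its delay exceeds 1, that solution has $z_{i_0}<z_*$. Conversely, every solution gives a consistent packed state, whose delay exceeds 1 when $z_{i_0}<z_*$. So the data are consistent, and $D_{max}>1$ if and only if $\mathrm{val}(i_0)<r$. ∎

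The class NP ∩ coNP is closed under polynomial-time oracle reductions. Theorem 2 and (G1) therefore give the following.

**Corollary 1.** For a fixed concave polygonal diagram, deciding consistency and comparing $D_{min}$ or $D_{max}$ with a rational number are in NP ∩ coNP. These problems are not NP-hard unless NP = coNP.

In (7), a chance move needs three distinct slopes $\beta_k<\beta_i<\beta_j$. In an important case there are only two.

**Theorem 3.** Fix a triangular or trapezoidal diagram $q(\rho)=\min\{v\rho,\ q_{max},\ w(\rho_J-\rho)\}$ with rational parameters. Restrict the inputs to those in which $O$ and all the points $P_i$ have time at least $L/\min(v,w)$. The exact bound problem is then equivalent to solving mean-payoff games.

**Proof.** The vertices of the diagram have flow $0$ or $q_{max}$. So along $x=0$ and $x=L$, the derivative of $K(\cdot,P_j)$ takes only two values.

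Now let $y=(\xi,0)$ and $P_j=(x,t)$. The restriction on $t$ gives $-wt\le x-\xi\le vt$. The maximum in (1) is then attained at a vertex of flow $q_{max}$, and there are at most two such vertices.

Thus the slopes $\beta_j$ take at most two values on every segment. The averages in (7) do not occur, and steps 1 and 2 of the preceding proof use only deterministic games. The converse reduction is in Appendix B. ∎

A recent preprint (OpenAI, 2026) gives a deterministic algorithm that finds the zero-threshold winning set of a mean-payoff game of input length $\ell$ in $2^{O(\log^2\ell)}$ bit operations. With that algorithm, the exact bounds of Theorem 3 are computed in quasipolynomial time.

## 5 Limits of a tight road network calculus

The algorithms above rest on the fact that the minimum of two states is a state. We now show that three natural ways of losing this property each make the task of Theorem 1 intractable.

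**Theorem 4.** Fix a polygonal diagram $q$. Consider the task of finding, for consistent data, a time $\hat T$ with
$$\sup_{N\text{ consistent}}D_3(N)\ \le\ \hat T\ \le\sup_{N\ 1\text{-consistent}}D(N).$$
This task is NP-hard in each of the following cases, even when $W$ is bounded by a polynomial in the input size.

- **(a)** The diagram is not concave.
- **(b)** The diagram is concave, and only states whose initial density is constant on each cell of a given uniform mesh are admitted.
- **(c)** The diagram is concave, and two roads merge into a third, all with diagram $q$. The junction rule is any rule that conserves cars and holds none back when the total demand is at most the supply. Each measurement, and the trip, concerns a single road.

**Proof.** We reduce from monotone 3-SAT (Garey & Johnson, 1979). Each variable is to be set *low* or *high*. A *low clause* asks that one of its variables be low, and a *high clause* asks that one be high.

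Add a new variable, the *switch*, to every high clause. The new formula is satisfied by setting the switch high and all other variables low. It can be satisfied with the switch low exactly when the original formula is satisfiable.

*1. Layout.* Choose an integer $h$ such that $400/h$ is less than the width of every linear piece of $q$. For an interior breakpoint $\rho^*$, let $c_-<c_+$ be the two adjacent slopes. Choose an integer $T$ such that $(c_+-c_-)T\ge20h$ and $Tq(\rho^*)>50$ for all these breakpoints. Take $H=T+1$ in cases (a) and (b).

The road is a row of zones with ends on the mesh $h\mathbb Z$, separated by single cells. A continuous nominal profile $\nu(x)$ has constant density on each zone and on the separating cell after it. Unless stated otherwise, that density is a concave breakpoint of $q$. Such a breakpoint exists, because $q$ is positive inside its domain and vanishes at the ends.

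Put $u=N(\cdot,0)-\nu$, and normalize $N$ so that $u=0$ at a reference post. One zone contains that post and one post for each variable, all on the mesh. The value of a variable is the value of $u$ at its post, and we measure that it lies in $[0,100]$. Our witness states will have $u$ affine on each cell, with the value $0$ (low) or $100$ (high) at each mesh point.

In a zone whose nominal density is a breakpoint $\rho^*$, put
$$\tilde u(x,t)=N(x,t)-\nu(x)-tq(\rho^*).$$
Suppose that the zone contains $[x-cT,x+cT]$. By comparison, for any state, $\tilde u(x,T)$ lies between the infimum and the supremum of $u$ on the zone. For a witness, the density there stays within the two pieces adjacent to $\rho^*$. The Lax–Hopf formula for those two pieces gives
$$\tilde u(x,T)=\min\{u(\xi):\ x-c_+T\le\xi\le x-c_-T\} \tag{9}$$
at a concave breakpoint. At a convex breakpoint, the same formula holds with a maximum.

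*2. Low clauses.* For a clause with variables $z_1,\dots,z_r$, where $r\le4$, take a zone containing $[x^*-cT,x^*+cT]$, with $x^*$ on the mesh. In the window of (9) at $x^*$, choose mesh points $\eta_1,\dots,\eta_r$ that are at least $2h$ apart and differ from $x^*$. Take a grid on the zone that has step at most $1/\rho_J$ and contains $x^*$. At each grid point $x$, measure
$$u(x)\ge z_l\ \text{ if }|x-\eta_l|<h,\qquad u(x)=100\ \text{ if there is no such }l .$$
Also measure $N(x^*,T)-N(x^*,0)\le Tq(\rho^*)-100$.

A witness has $u(\eta_l)=z_l$, and $u=100$ at the other mesh points of the zone. By (9), it meets these measurements whenever some $z_l$ is $0$.

In any 1-consistent state, $u\ge\min_lz_l-2$ on the grid. Since $|u'|\le\rho_J$, we get $u\ge\min_lz_l-3$ on the zone. The detector gives $\tilde u(x^*,T)\le u(x^*)-99\le2$. Hence $\min_lz_l\le5$.

*3. High clauses.* In each case, witnesses that satisfy the clause will meet the measurements, and every 1-consistent state will have $\max_lz_l\ge92$.

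In case (a), $q$ has a convex breakpoint. Use it as the nominal density, and repeat step 2 with $u$, $\tilde u$ and $z_l$ replaced by their differences from 100. The detector now measures at least $Tq(\rho^*)+100$ cars. We obtain $\max_lz_l\ge95$.

In cases (b) and (c), give each variable $z$ a twin $z'$, also measured to lie in $[0,100]$. Write each high clause as a low clause on the twins. It then suffices to find measurements that witnesses with $z'=100-z$ satisfy, and that force $|z+z'-100|\le3$ in every 1-consistent state.

In case (b), place the posts of $z$ and $z'$ at the two ends of one cell, and measure $u=50$ at its midpoint. This suffices because $u$ is affine on the cell.

In case (c), the first road carries the variables and the low clauses. The second carries the twins and their clauses. On both roads, the zone of the variables ends at the junction and has nominal density $\rho_1/4$, and the reference post is at the junction. The posts of $z$ and $z'$ lie at the same distance $\ell$ from the junction.

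On each of the two roads, a probe leaves that post at time $0$ and reaches the junction at time $\ell/v$. A detector at the entry of the third road counts $\rho_1\ell/2+100$ cars during $[0,\ell/v]$. Conservation at the junction gives $|z+z'-100|\le3$ in every 1-consistent state.

Let $H$ be the largest of $T+1$ and the times $\ell/v$, and make these two zones longer than $cH$. In a witness, the densities at the junction then stay in $[0,\rho_1/2]$ on both incoming roads. The cars move at speed $v$ and pass freely onto the third road, which we take initially empty. All these measurements are met.

*4. The trip.* Add one more zone, on the first road in case (c). Build it as in step 2, with the switch $z_s$ as its only variable and without the detector. The trip goes from $O=(x_O,0)$ to $x_D=x^*$, where
$$\rho^*(x^*-x_O)=Tq(\rho^*)-50 .$$
The point $x_O$ lies in the zone, because $q(\rho^*)\le c\rho^*$. Include it in the grid, and choose $\eta_1$ at distance at least $h$ from it. Then
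$$N(O)-N(Q_T)=u(x_O)-50-\tilde u(x^*,T).$$
This equals $50-z_s$ in a witness. It is at most $54-z_s$ in any 1-consistent state.

The data are consistent, since the formula with the switch is satisfiable. If the original formula is satisfiable, some consistent witness has $z_s=0$. Its delay $D_3$ exceeds $T$, so $\hat T>T$.

Conversely, suppose that $\hat T>T$. Then some 1-consistent state has $D>T$, and so $z_s<54$. In that state every low clause has a variable at most 5. Every high clause has a variable at least 92, which cannot be the switch. Rounding at 50 satisfies the original formula.

Since $h$ and $T$ depend only on $q$, the number of measurements and $W$ are polynomial in the size of the formula. ∎

## Conclusion

On a homogeneous road with a concave diagram, min-plus linearity yields the best upper travel time bound that the data allow, to any tolerance in cars, in pseudo-polynomial time. For concave polygonal diagrams, the exact bounds can be computed in polynomial time if and only if simple stochastic games can be solved in polynomial time. Unless P = NP, no calculus for networks with merges can be both efficient and tight for all measurements of the kind considered here.

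Our hard instances use counts on many overlapping sections or time intervals. We have not determined the complexity for more restricted data, such as probe trajectories alone. Nor have we treated roads with interior signals or with varying diagrams.

## Appendix A (Proof of Lemma 1)

Let $S=\{(\rho,\varphi):0\le\rho\le\rho_J,\ 0\le\varphi\le q(\rho)\}$, which is compact and convex. A Lipschitz function on $\Omega$ satisfies $N(B)-N(A)\le K(A,B)$ for all $A,B$ if and only if $(-N_x,N_t)\in S$ almost everywhere. This proves (1).

For $y\in\Gamma$, the function $K(y,\cdot)$ is a state. For $t\ge t_y$, it is the Hopf solution with datum $\rho_J(x_y-x)^+$ at time $t_y$. If $t_y>0$, then $y$ lies at an end of the road. Near every interior point with $t\le t_y$, the function is then the affine count of an empty or of a jammed road.

Let $M=\inf_y(b(y)+K(y,\cdot))$. As an infimum of equi-Lipschitz supersolutions, $M$ is a supersolution. By the triangle inequality, $(-M_x,M_t)\in S$ almost everywhere. The Hamiltonian is convex, so $M$ is also a viscosity subsolution (Lions, 1982). This proves (2).

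Finally, take $b=N$ on $\Gamma$. Then $M=N$ on $\Gamma$ by (1), and $M=N$ on $\Omega$ by comparison. The minimum is attained because $\Gamma$ is compact. This proves (3). ∎

## Appendix B (The converse reduction in Theorem 3)

Take a system as in (G3), with $n$ variables and with all $|\gamma|\le C$, where $C>0$. In a solution, any gap larger than $C$ between consecutive values can be shrunk to $C$ without making an inequality false. So a solvable system has a solution in $[0,nC]^n$. Rescale the constants so that $nC\le\delta:=\min(q_{max}/4,\ \rho_J/2)$.

Take $L=2$ and $t_s=4/\min(v,w)+s$ for $s=0,1,2,\dots$. Define
$$A_s=(0,\ t_s-1/v),\qquad E_s=(1,\ t_s),\qquad B_s=(2,\ t_s-1/w).$$
These points satisfy the restriction of Theorem 3. Let $a_s$, $e_s$ and $b_s$ be the values $N(A_s)$, $N(E_s)$ and $N(B_s)+\rho_J$, each decreased by $q_{max}t_s/2$.

Give one index $s\ge1$ to each variable and one to each minimum inequality. Impose the following measurements.

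- For a variable with index $s$, impose $a_s=e_s=b_s$, and call this value $z_s$.
- Impose the inequalities $z_i\ge z_j+\gamma$ directly.
- For $z_i\ge\min(z_j,z_k)$ with index $s$, impose $a_s=z_j$, $b_s=z_k$ and $e_s\le z_i$.
- For every index $s\ge1$, impose $N(E_s)-N(E_{s-1})\le3q_{max}/4$.

Let $N$ be consistent, and let $y\in\Gamma$ satisfy $N(E_s)=N(y)+K(y,E_s)$. If $y$ were on $t=0$, we would have $K(y,E_{s-1})=K(y,E_s)-q_{max}$. This would give $N(E_s)-N(E_{s-1})\ge q_{max}$, which is excluded. If $y$ is on $x=0$, then $K(y,E_s)=K(y,A_s)$, so $e_s\ge a_s$. If $y$ is on $x=2$, then $K(y,E_s)=K(y,B_s)+\rho_J$, so $e_s\ge b_s$. Thus $e_s\ge\min(a_s,b_s)$, and $z$ solves the system.

Conversely, let $z\in[0,\delta]^n$ be a solution. Let $f(t)-q_{max}t/2$ and $g(t)-q_{max}t/2$ interpolate linearly the required values $a_s$ and $b_s$ at the times $t_s$, and be constant outside that range. The slopes of $f$ and $g$ lie in $[q_{max}/4,\ 3q_{max}/4]$. As in (Newell, 1993), put
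$$N(x,t)=\min\Big\{f\Big(t-\frac{x-1}{v}\Big),\ \ g\Big(t+\frac{x-1}{w}\Big)-\rho_J(x-1)\Big\}.$$
Each term is a wave within one linear piece of $q$, so $N$ is a state. We have $\rho_J-\frac{q_{max}}2\big(\frac1v+\frac1w\big)\ge\rho_J/2\ge\delta$. Hence the first term attains the minimum at $x=0$, and the second at $x=2$. At $x=1$ we have $N=\min(f,g)$. All the measurements are therefore satisfied.

So the data are consistent exactly when the system is solvable. ∎
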